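# Admissible Paths of Response-Varying Indices in the Sufficient Dimension Reduction Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The central subspace of a regression is spanned by the central mean subspaces of the indicators $\mathbf 1(Y\le y)$. We ask how these subspaces can change with $y$ when the link functions are unknown and merely measurable. Suppose that the response is continuous, and that the covariates have a finite mean and a density locally bounded away from zero on an open convex support, which may be unbounded. We show that a path of subspaces of constant dimension arises from some conditional distribution if and only if it is locally spanned by slope curves of noncrossing *linear* quantile regressions. The equivalence extends to paths of varying dimension when the support is bounded, and an example shows that it can fail otherwise. For a single index on a ball, the total rotation of the index, weighted by the oscillation of the conditional probability, is at most $\pi$, and this constant is attained. Conditional densities obey a different rule. If the support is $\mathbb R^p$ and the density at each response value depends on one index, then the index direction attached to the observed response is independent of the covariates. On this support we characterize all single-index density paths and, for a response with finitely many classes, all systems of class subspaces of arbitrary dimensions.

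**KEYWORDS:** Central mean subspace; Conditional density; Multi-phase model; Noncrossing quantiles; Ridge function; Sufficient dimension reduction; Varying linear index

## 1. Introduction

Let $F_Y(y|x)$ be the conditional distribution of a univariate response $Y$ given covariates $X\in\mathbb R^p$, $p\ge2$. The sufficient dimension reduction (SDR) model of Li (1991) lets $F_Y(y|x)$ depend on $x$ through a few linear indices, which span the central subspace. Huang and Chiang (2017a) estimated this subspace by regarding it as the span of the central mean subspaces (CMS; Cook and Li 2002) of the indicators $N_y=\mathbf 1(Y\le y)$. An individual indicator may need fewer indices than the whole distribution, which leads to the formulation

$$F_Y(y|x)=F\{y,B(y)^\top x\},\tag{1.1}$$

with an unknown link $F$ and a coefficient matrix $B(y)$ that varies with the threshold. The varying linear-index model of Huang and Chiang (2017b) is the case of one column. Having found that model inadequate for the Boston house-price data, Huang and Chiang (2017a) proposed a multi-phase model with a piecewise constant $B(y)$, and mentioned density and hazard versions as alternatives.

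The choice between these models raises a prior question: *which paths can the column space of $B(y)$ follow at all?* The right-hand side of (1.1) must be nondecreasing in $y$ at every covariate value. It is not clear how much this restricts $B(y)$, since the link is free to change with $y$.

For a linear link, the corresponding issue is quantile crossing. Nonparallel quantile planes must meet somewhere (Koenker 2005), and Bondell, Reich, and Wang (2010) and Tokdar and Kadane (2012) developed estimators that prevent this on a prescribed domain. The closest earlier result is Theorem 1 of Yang and Tokdar (2017). It characterizes the differentiable coefficient curves of noncrossing linear quantile regressions on a bounded convex set, in effect by placing the derivative of the slope in a polar set of the support. For unknown links, Kong and Xia (2014), Luo, Li, and Yin (2014), and Christou (2020) defined and estimated subspaces attached to quantile levels or other functionals. To our knowledge, the paths that such subspaces can form have not been characterized, for either a distribution function or a density.

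We give such characterizations under the condition on the covariates stated in Section 2.1. No link is assumed to be continuous or monotone in the indices, and no smoothness is assumed for $B(y)$. The main findings are as follows.

1. For a continuous response and any open convex support, a path of constant dimension is possible exactly when noncrossing linear quantile regressions generate it locally. Varying dimensions are covered on bounded supports, but the equivalence can fail for them on unbounded supports.
2. For a continuous response and a single index on a ball, the rotation of the index and the strength of its effect satisfy an inequality with sharp constant $\pi$.
3. For covariates supported on $\mathbb R^p$, the direction in a varying single-index *density* model is independent of the covariates. A path is possible exactly when almost every direction it uses is shared by different response values.

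Section 2 defines the paths under study. Section 3 states the main results, and Section 4 applies them to varying-index and multi-phase models. Section 5 discusses their limits. Technical lemmas and proofs are given in the Appendices.

## 2. Paths of Subspaces in the SDR Model

### 2.1. Background of the Threshold Subspaces

Write $P_{\mathcal T}$ for the orthogonal projection onto a subspace $\mathcal T$, and use a dot for differentiation in $t$. The distribution of $X$ is fixed and satisfies the following condition.

**A0.** $X$ takes values in an open convex set $\mathcal X\subseteq\mathbb R^p$, has a density that is bounded away from zero on each compact subset of $\mathcal X$, and satisfies $E\|X\|<\infty$.

For a locally integrable function $H$ on $\mathcal X$, define the linear subspace

$$\mathcal S(H)=\Big\{\int_{\mathcal X}H(x)\nabla\phi(x)\,dx:\ \phi\in C_c^\infty(\mathcal X)\Big\}.\tag{2.1}$$

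The next proposition is a version of the existence result of Cook and Li (2002).

**Proposition 1.** Under A0, $H$ is almost everywhere equal to a function of $P_{\mathcal T}x$ if and only if $\mathcal S(H)\subseteq\mathcal T$.

*Proof.* See Appendix A. □

When the marginal distribution $F_Y$ is continuous, $N_y=\mathbf 1\{F_Y(Y)\le t\}$ almost surely, where $t=F_Y(y)$. We therefore work on the probability scale and take $Y$ to be uniform on $(0,1)$. Put

$$F_t(x)=P(Y\le t\mid X=x),\qquad \mathcal S_t=\mathcal S(F_t).$$

Thus $\mathcal S_t$ is the CMS of $N_t$, that is, the smallest possible column space in (1.1).

### 2.2. Admissible and Linearly Generated Paths

A *path* assigns a subspace $\mathcal T_t\subseteq\mathbb R^p$ to each $t$ in an open interval $I\subseteq(0,1)$. It is **admissible** if there is a uniform response $Y$, jointly distributed with $X$, for which $\mathcal S_t=\mathcal T_t$ for all $t\in I$.

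Fix $x_*\in\mathcal X$. A function $b$ from an open interval $J\subseteq(0,1)$ to $\mathbb R^p$ is a **noncrossing slope** if

$$t\longmapsto t+b(t)^\top(x-x_*)\tag{2.2}$$

is nondecreasing on $J$ for every $x\in\mathcal X$. In other words, (2.2) is a valid linear quantile regression over the levels in $J$. Equivalently,

$$\frac{b(s)-b(t)}{s-t}\in K=\{k:\ k^\top(x-x_*)\ge-1\text{ for all }x\in\mathcal X\}\qquad\text{for all }t<s\text{ in }J.\tag{2.3}$$

The set $K$ is compact and convex and contains the origin. Hence a noncrossing slope is Lipschitz continuous, and it remains noncrossing when multiplied by a constant in $(0,1]$.

A path is **linearly generated** if every $t_0\in I$ lies in an open interval $J\subseteq I$ carrying noncrossing slopes $b_1,\ldots,b_k$ such that

- $b_j(t)\in\mathcal T_t$ for all $t\in J$ and all $j$;
- $b_1(t_0),\ldots,b_k(t_0)$ span $\mathcal T_{t_0}$.

We allow $k=0$ when $\mathcal T_{t_0}=\{0\}$.

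## 3. Characterization of the Paths

### 3.1. Notations and Assumptions

Let $\nu$ be the marginal law of $Y$. Besides A0, we use one or the other of two conditions.

**A1.** $Y$ is continuous and has been transformed to be uniform on $(0,1)$.

**A2.** $\mathcal X=\mathbb R^p$, and the conditional law of $Y$ given $X=x$ has a jointly measurable density $f(y|x)$ with respect to $\nu$.

Under A2, put $\mathcal D_y=\mathcal S\{f(y|\cdot)\}$, which is defined for $\nu$-almost every $y$. A density with respect to Lebesgue or counting measure differs from $f(y|x)$ by a factor free of $x$, so it gives the same subspaces.

### 3.2. Conditional Distribution Functions

The first theorem reduces a condition on an unknown family of functions to a condition on linear functions.

**Theorem 1.** Suppose that A0 holds and that $\dim\mathcal T_t=d\ge1$ for all $t\in I$. The following statements are equivalent.

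(i) The path is admissible.

(ii) Every $t_0\in I$ has a neighborhood on which $\mathcal T_t$ has a Lipschitz basis $g_1(t),\ldots,g_d(t)$ such that, for almost every $t$,

$$\dot g_j(t)^\top w\ge-1\qquad\text{for all }w\in(\mathcal X-x_*)\cap\mathcal T_t^\perp,\quad j=1,\ldots,d.\tag{3.1}$$

(iii) The path is linearly generated.

*Proof.* See Appendix B. □

Condition (3.1) involves only one slice of the support at each threshold. For a line spanned by a locally Lipschitz unit vector $\beta(t)$, it asks that one of $\pm\dot\beta(t)^\top w$ be bounded below on that slice, locally uniformly in $t$ and with a locally fixed sign. The theorem also shows that admissibility in constant dimension depends on the law of $X$ only through $\mathcal X$.

By Lemma 2 in Appendix A, the dimension of any admissible path is locally constant on a dense open set, where Theorem 1 applies. The next result addresses changes of dimension.

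**Theorem 2.** Suppose that A0 holds.

(a) Every linearly generated path is admissible.

(b) If $\mathcal X$ is bounded, every admissible path is linearly generated. Both properties are then equivalent to the following: for each $t_0\in I$ and $v\in\mathcal T_{t_0}$, there is a Lipschitz curve $b(t)\in\mathcal T_t$, defined near $t_0$, with $b(t_0)=v$.

(c) If $\mathcal X=(0,\infty)^2\times\mathbb R$, there is an admissible path of varying dimension that is not linearly generated.

*Proof.* See Appendix B. □

**Remark 1.** Consider conditional quantile functions $Q(\tau|x)$ that are continuous and strictly increasing in $\tau$. The necessity proofs use only that $F_t$ is bounded, nondecreasing in $t$, and has mean $t$. They therefore apply to $\Lambda\{Q(\tau|x)\}$ on the scale $t=E\Lambda\{Q(\tau|X)\}$, where $\Lambda$ is the logistic function. Conversely, the function $F_t(x)$ constructed in Lemma 3 is itself such a quantile function. Thus Theorems 1 and 2(a)–(b) also describe paths of central quantile subspaces, up to an increasing change of the level scale.

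### 3.3. A Sharp Bound on the Rotation

On a bounded support every locally Lipschitz path of lines is admissible, but the construction in Lemma 3 may use a weak dependence of $Y$ on $X$. We now show that a long path requires this.

Suppose that $\dim\mathcal S_t\le1$ for all $t$. By Lemma 2, the set $U=\{t:\dim\mathcal S_t=1\}$ is open. On each of its components, $\mathcal S_t$ is spanned by a locally Lipschitz unit vector $\beta(t)$. Measure the effect of the covariates at threshold $t$ by

$$\omega(t)=\operatorname*{ess\,sup}_{x\in\mathcal X}F_t(x)-\operatorname*{ess\,inf}_{x\in\mathcal X}F_t(x).$$

**Theorem 3.** Suppose that A0 and A1 hold, that $\mathcal X$ is the open unit ball, and that $\dim\mathcal S_t\le1$ for all $t$. Then

$$\int_U\omega(t)\,\|\dot\beta(t)\|\,dt\le\pi.\tag{3.2}$$

For every such distribution of $X$, some response attains equality.

*Proof.* See Appendix B. □

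The bound does not depend on $p$, the covariate density, or the links. It applies to an ellipsoid after an affine change of coordinates.

### 3.4. Conditional Densities and Class Probabilities

Densities need not be ordered in $y$. They are constrained instead by $\int f(y|x)\,\nu(dy)=1$.

**Theorem 4.** Suppose that A0 holds with $\mathcal X=\mathbb R^p$. Let $y\mapsto L(y)$ be a measurable map into the lines through the origin.

(a) If A2 holds and $\mathcal D_y\subseteq L(y)$ for $\nu$-almost every $y$, then

$$L(Y)\perp\!\!\!\perp X.\tag{3.3}$$

In particular, $Y\perp\!\!\!\perp X$ if $L$ is one-to-one.

(b) Let $\nu$ be given. There is a response with marginal law $\nu$ that satisfies A2 and $\mathcal D_y=L(y)$ for $\nu$-almost every $y$ if and only if, under $\nu$, the conditional law of $Y$ given $L(Y)$ is almost surely not a point mass.

*Proof.* See Appendix B. □

By (3.3), every varying single-index density model on $\mathbb R^p$ has a two-stage form. A direction is drawn without reference to $X$, and $Y$ is then drawn from an ordinary single-index model in that direction. For a response with finitely many values, a related sharing condition is exact in all dimensions.

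**Theorem 5.** Suppose that A0 holds with $\mathcal X=\mathbb R^p$. Let $m\ge2$, and let $\pi_1,\ldots,\pi_m$ be positive probabilities with sum one. Subspaces $\mathcal T_1,\ldots,\mathcal T_m$ are the CMS of $\mathbf 1(Y=1),\ldots,\mathbf 1(Y=m)$ for some response with $P(Y=k)=\pi_k$ if and only if

$$\mathcal T_k=\sum_{l\ne k}(\mathcal T_k\cap\mathcal T_l),\qquad k=1,\ldots,m.\tag{3.4}$$

*Proof.* See Appendix B. □

**Remark 2.** Theorem 4 needs a condition on the support. Suppose that $\mathcal X$ is bounded and $\nu$ has no atoms, and let $\beta(y)$ be a measurable unit vector spanning $L(y)$. Lyapunov's convexity theorem gives a measurable $a(y)\in\{-1,1\}$ with $\int a\beta\,d\nu=0$. For small $\epsilon>0$, the density $1+\epsilon a(y)\beta(y)^\top(x-EX)$ then has $\mathcal D_y=L(y)$, whatever the map $L$.

## 4. Applications

### 4.1. The Varying Linear-Index Model

Consider (1.1) with one column whose first coordinate is normalized to one, as in the analysis of Huang and Chiang (2017a). On a product support, Theorem 1 gives a separate rule for each type of covariate.

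**Corollary 1.** Suppose that A0 holds with $\mathcal X=\mathbb R^{p_1}\times(0,\infty)^{p_2}\times\mathcal B$, where $p_1\ge1$, $\mathcal B$ is bounded, and either of the last two factors may be absent. Let $\beta(t)$, $t\in I$, have first coordinate one. The path spanned by $\beta(t)$ is admissible if and only if

1. $\beta$ is locally Lipschitz;
2. its first $p_1$ coordinates are constant;
3. near each $t_0\in I$, its next $p_2$ coordinates are all nondecreasing or all nonincreasing.

*Proof.* See Appendix B. □

On $\mathbb R\times(0,\infty)^2$, for example, $(1,t,t)^\top$ is admissible and $(1,t,-t)^\top$ is not. On $\mathbb R\times(0,\infty)$, the curve $(1,(t-1/2)^2)^\top$ is not admissible on any interval containing $1/2$. All three curves are admissible on a bounded support of the appropriate dimension. The curve $(1,|t-1/2|^{1/2})^\top$ is admissible near $1/2$ on no support satisfying A0.

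### 4.2. Density and Hazard Models

Suppose that the covariates are nondegenerate normal and that a conditional density has the form $g\{y,\beta(y)^\top x\}$, with $\beta$ measurable and its first coordinate equal to one. If some other coordinate is strictly monotone in $y$, Theorem 4(a) implies that $Y$ is independent of $X$. If instead $\beta$ is constant on each of finitely many phases, with different values on different phases, then the probability of each phase is free of the covariates. A multi-phase single-index density model therefore lets the covariates move the response only within phases.

Hazard models have no such restriction. For any measurable family of subspaces $\mathcal T_y$, $y>0$, the function $1+\exp(-\|P_{\mathcal T_y}x\|^2)$ is a valid conditional hazard whose subspace at $y$ is exactly $\mathcal T_y$.

## 5. Concluding Remarks and Discussion

An unknown link greatly enlarges the set of conditional distributions in (1.1). Under A0 and A1, however, it adds no local index path of constant dimension beyond those generated by linear quantile regressions. On a bounded support, for instance, an index curve can be parameterized by any locally Lipschitz function of $F_Y(y)$, and no rougher curve needs to be considered. On an unbounded support, the remaining restrictions can be read from (3.1).

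These results concern exact model specification, and no estimator is studied here. A path that is inadmissible on an unbounded support may be admissible after the covariates are restricted to a large ball, and so may still give a useful approximation.

Two cases remain open. One is the exact condition at changes of dimension on a general unbounded support, where Theorem 2(c) shows that linear generation is too restrictive. The other is the density problem with several indices and infinitely many response values.

## Appendix A. Technical Lemmas

Assumption A0 is in force throughout. Except in the proofs of Theorem 2(c) and Corollary 1, we translate the covariates so that $x_*=0$. Let $\Lambda(u)=1/(1+e^{-u})$.

**Lemma 1.** If $H$ is locally integrable and $w\perp\mathcal S(H)$, then $H(x+w)=H(x)$ for almost every $x\in\mathcal X\cap(\mathcal X-w)$.

*Proof.* Let $\phi$ be a test function supported in $\mathcal X\cap(\mathcal X-w)$. By convexity, $\phi(\cdot-sw)\in C_c^\infty(\mathcal X)$ for $0\le s\le1$. The derivative in $s$ of $\int H(x)\phi(x-sw)\,dx$ is zero by (2.1). Compare $s=0$ with $s=1$. □

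*Proof of Proposition 1.* Suppose that $\mathcal S(H)\subseteq\mathcal T$. By Lemma 1 and Fubini's theorem, for almost every $u\in\mathcal T$ we have $H(u+v)=H(u+v')$ for almost all $v,v'\in\mathcal T^\perp$ such that both points lie in $\mathcal X$. Thus $H$ is essentially constant on almost every fiber of $P_{\mathcal T}$. Conversely, if $H$ is a function of $P_{\mathcal T}x$, integration along lines parallel to $w\in\mathcal T^\perp$ gives $\int H\,w^\top\nabla\phi=0$. □

**Lemma 2.** Under A1, the maps $t\mapsto\int F_t\phi$ and $t\mapsto\int F_t\nabla\phi$ are Lipschitz for each $\phi\in C_c^\infty(\mathcal X)$. Consequently, $\dim\mathcal S_t$ is lower semicontinuous and is locally constant on a dense open set.

*Proof.* For $t<s$, we have $E|F_s(X)-F_t(X)|=s-t$. The density of $X$ is bounded below on the support of $\phi$, which proves the first assertion. By (2.1), a basis of $\mathcal S_{t_0}$ extends to continuous curves in $\mathcal S_t$, and these stay independent near $t_0$. This gives lower semicontinuity. In any open interval, the dimension is therefore constant near a point where it attains its maximum over that interval. □

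**Lemma 3.** Every linearly generated path is admissible.

*Proof.* For each $t_0$, select $\dim\mathcal T_{t_0}$ slopes that form a basis at $t_0$, and shrink their interval so that they stay independent. For each $k$, countably many of the intervals attached to points of $\{t:\dim\mathcal T_t=k\}$ cover that set. We obtain a countable family of noncrossing slopes $b_i$ on open intervals $J_i$, $i\ge1$, such that

$$\mathcal T_t=\operatorname{span}\{b_i(t):t\in J_i\},\qquad t\in I.$$

After rescaling, $\|b_i\|\le1$. Put $a_i(t)=\operatorname{dist}(t,\mathbb R\setminus J_i)$ and, for $t\in J_i$,

$$\Psi_i(t,x)=\Lambda\{t+b_i(t)^\top x\},\qquad\mu_i(t)=E\Psi_i(t,X).$$

Each $\Psi_i$ is nondecreasing in $t$. Each $\mu_i$ is Lipschitz with constant $C_0=1+E\|X\|\max_{k\in K}\|k\|$. Define

$$F_t(x)=t+\epsilon\sum_i2^{-i}a_i(t)\{\Psi_i(t,x)-\mu_i(t)\},\qquad\epsilon=\frac1{2(1+C_0)},$$

where the $i$th term is zero outside $J_i$.

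The function $a_i(\Psi_i-\mu_i)$ is continuous in $t$. Its increment from $t$ to $s>t$ is at least $-(1+C_0)(s-t)$, because $a_i$ is $1$-Lipschitz, $0\le a_i\le1$, and $|\Psi_i-\mu_i|\le1$. Hence $F_t(x)$ is continuous and strictly increasing in $t$, with $F_0=0$, $F_1=1$, and $EF_t(X)=t$. It is thus the conditional distribution of a uniform response.

For $t\in I$, $F_t$ is a function of $P_{\mathcal T_t}x$, so $\mathcal S_t\subseteq\mathcal T_t$. The series may be differentiated twice in $x$, giving

$$\nabla^2F_t(0)=\epsilon\Lambda''(t)\sum_{i:\,t\in J_i}2^{-i}a_i(t)b_i(t)b_i(t)^\top,\qquad\Lambda''(t)<0.$$

If $w\perp\mathcal S_t$, then $w^\top\nabla^2F_t(0)w=0$, and so $w\perp b_i(t)$ whenever $t\in J_i$. Therefore $\mathcal S_t=\mathcal T_t$. □

## Appendix B. Proofs of the Main Results

### Proof of Theorem 1

The implication (iii) ⇒ (i) is Lemma 3.

**(i) ⇒ (ii).** Fix $t_0$. Every test function is a difference of two nonnegative test functions. We can therefore choose nonnegative $\phi_1,\ldots,\phi_d\in C_c^\infty(\mathcal X)$ such that the vectors

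$$g_j(t)=-\int F_t\nabla\phi_j$$

form a basis of $\mathcal S_{t_0}$ at $t=t_0$. By Lemma 2 and the constancy of the dimension, they form a Lipschitz basis of $\mathcal S_t$ near $t_0$. The projection $P_t=P_{\mathcal S_t}$ is then also Lipschitz near $t_0$.

By compactness, there is $\kappa\in(0,1)$ such that every $\phi_j$ is supported in $(1-\kappa)\mathcal X$. For $z\in\kappa\mathcal X$, convexity places the support of $\phi_j(\cdot-z)$ in $\mathcal X$. Define

$$G_j(t,z)=\int F_t(x)\phi_j(x-z)\,dx,\qquad z\in\kappa\mathcal X.$$

This function has the following properties.

- It is smooth in $z$, with $\nabla_zG_j(t,0)=g_j(t)$.
- It is nondecreasing in $t$, since $\phi_j\ge0$.
- By Lemma 1, $G_j(t,z)=G_j(t,z')$ whenever $z-z'\perp\mathcal S_t$.
- By Lemma 2, $G_j(s,0)-G_j(t,0)\le C(s-t)$ for $s>t$ and a constant $C>0$.

Let $t$ be a point near $t_0$ at which all the $g_j$ are differentiable, and let $w\in\kappa\mathcal X\cap\mathcal S_t^\perp$. As $s\downarrow t$, the vector $r_s=P_sw=(P_s-P_t)w$ is $O(s-t)$. Hence $-r_s$ and $w-r_s$ eventually belong to the open set $\kappa\mathcal X$. Since $w\perp\mathcal S_t$ and $w-r_s\perp\mathcal S_s$,

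$$G_j(t,-r_s)=G_j(t,w-r_s)\le G_j(s,w-r_s)=G_j(s,0)\le G_j(t,0)+C(s-t).\tag{B.1}$$

The left-hand side equals $G_j(t,0)-g_j(t)^\top r_s+O\{(s-t)^2\}$. Moreover, $g_j(s)^\top r_s=g_j(s)^\top w$ and $g_j(t)^\top w=0$, so

$$g_j(t)^\top r_s=g_j(s)^\top w+O\{(s-t)^2\}=(s-t)\,\dot g_j(t)^\top w+o(s-t).$$

Dividing (B.1) by $s-t$ and taking the limit gives $\dot g_j(t)^\top w\ge-C$. The basis $(\kappa/C)g_j$ therefore satisfies (3.1).

**(ii) ⇒ (iii).** Let $\gamma(x)=\inf\{\lambda>0:x\in\lambda\mathcal X\}$, which is finite and sublinear. For almost every $t$, (3.1) gives

$$-\dot g_j(t)^\top w\le\gamma(w)\qquad\text{for all }w\in\mathcal T_t^\perp.$$

By the Hahn–Banach theorem, this functional extends to a functional $x\mapsto-k^\top x$ on $\mathbb R^p$ that is bounded above by $\gamma$. Since $\gamma\le1$ on $\mathcal X$, we have

$$k\in K,\qquad k-\dot g_j(t)\in\mathcal T_t.\tag{B.2}$$

Let $k_j(t)$ be the solution of (B.2) of smallest norm. It is measurable in $t$, being the limit as $n\to\infty$ of the unique minimizer over $K$ of $\|k\|^2+n\|P_{\mathcal T_t^\perp}\{k-\dot g_j(t)\}\|^2$.

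Write $\Gamma=(g_1,\ldots,g_d)$ and $M=(k_1,\ldots,k_d)$. Near $t_0$, the matrix

$$A=(\Gamma^\top\Gamma)^{-1}\Gamma^\top(M-\dot\Gamma)$$

is bounded and measurable, and (B.2) gives $\Gamma A=M-\dot\Gamma$. Choose $c_0\in\mathbb R^d$ with positive entries whose sum is less than one. Let $c(t)$ be the Lipschitz solution of $\dot c=Ac$ with $c(t_0)=c_0$, and put $b=\Gamma c$. Then $b(t)\in\mathcal T_t$ and, almost everywhere,

$$\dot b=\dot\Gamma c+\Gamma Ac=Mc.$$

Near $t_0$, the entries of $c(t)$ remain positive with sum less than one. Since $K$ is convex and contains the origin, $\dot b\in K$ almost everywhere there. As $K$ is also closed, integration gives (2.3). Taking $d$ linearly independent choices of $c_0$ proves (iii). □

### Proof of Theorem 2

Part (a) is Lemma 3.

For (b), suppose that the path is admissible. By (2.1), each $v\in\mathcal S_{t_0}$ equals $\int F_{t_0}\nabla\phi$ for some $\phi$. By Lemma 2, $b(t)=\int F_t\nabla\phi$ is a Lipschitz curve in $\mathcal S_t$ through $v$. When $\mathcal X$ is bounded, $K$ contains a ball about the origin, so a small positive multiple of any Lipschitz curve is a noncrossing slope. The curve condition thus implies linear generation, and (a) closes the cycle.

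For (c), let $s_k=2^{-k}$, $k\ge0$, and $H_0(x)=\Lambda(x_3)$. For $s_{k+1}\le s\le s_k$, put $\theta=(s-s_{k+1})/s_{k+1}$ and

$$H_s(x)=(1-\theta)\Lambda(x_3+s_{k+1}x_1)+\theta\Lambda\big[x_3+s_{k+1}x_1+s_{k+1}\{x_1-(s_k-s)x_2\}_+\big].$$

Because $x_1,x_2>0$, these pieces agree at their endpoints, where $H_{s_k}(x)=\Lambda(x_3+s_kx_1)$. The resulting function is continuous and nondecreasing in $s\in[0,1]$. Extend it by $H_s=(1+s)H_0$ on $[-1,0]$ and by $H_s=H_1+(s-1)(1-H_1)$ on $[1,2]$.

This is a conditional distribution function. Its marginal $t=EH_s(X)$ is continuous and strictly increasing on $[-1,2]$. The subspaces $\mathcal S(H_s)$ therefore form an admissible path on the $t$ scale. With $e_1,e_2,e_3$ the coordinate vectors and $v_k=e_3+s_ke_1$, they satisfy

$$\mathcal S(H_0)=\operatorname{span}(e_3),\qquad\mathcal S(H_{s_k})=\operatorname{span}(v_k),$$

$$\mathcal S(H_s)\subseteq\operatorname{span}\{v_{k+1},\ e_1-(s_k-s)e_2\},\qquad s_{k+1}<s<s_k.\tag{B.3}$$

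Suppose that the path were linearly generated. Near $s=0$ there would be a noncrossing slope, which we index by $s$, with $b(s)\in\mathcal S(H_s)$ and $b(0)=\lambda e_3$ for some $\lambda\ne0$. On this support $K\subseteq[0,\infty)^2\times\{0\}$. Hence $b$ is continuous, its third coordinate equals $\lambda$, and its second coordinate is nondecreasing.

It follows that $b(s_k)=\lambda v_k$ for all large $k$. The second coordinate vanishes at these points, and therefore also between them. By (B.3), $b(s)=\lambda v_{k+1}$ throughout $(s_{k+1},s_k)$. This contradicts continuity at $s_k$. Finally, the dimension of the path cannot be constant, by Theorem 1. □

### Proof of Theorem 3

For $t\in U$, write $F_t(x)=h_t[\arccos\{\beta(t)^\top x\}]$, with $h_t$ defined almost everywhere on $(0,\pi)$. Let $m_t$ and $M_t$ be the essential infimum and supremum of $F_t$. Both are nondecreasing in $t$.

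*Step 1.* Let $t<s$, and suppose that $\beta(t)$ and $\beta(s)$ make an angle $\theta\in(0,\pi)$. The map $x\mapsto(\beta(t)^\top x,\beta(s)^\top x)$ sends the ball onto the ellipse

$$u^2+u'^2-2uu'\cos\theta<\sin^2\theta,$$

and the image of Lebesgue measure has a positive density there. With $u=\cos\alpha$ and $u'=\cos\alpha'$, the inequality becomes $\cos(\alpha+\alpha')<\cos\theta<\cos(\alpha-\alpha')$, that is,

$$|\alpha-\alpha'|<\theta<\min(\alpha+\alpha',\ 2\pi-\alpha-\alpha').\tag{B.4}$$

Since $F_t\le F_s$, any open intervals $W,W'$ whose product lies in the region (B.4) satisfy

$$\operatorname*{ess\,sup}_Wh_t\le\operatorname*{ess\,inf}_{W'}h_s.\tag{B.5}$$

*Step 2.* We claim that $M_t\le m_s$ whenever $[t,s]\subset U$ and the arc length of $\beta$ over $[t,s]$ exceeds $\pi$. Fix $\alpha,\alpha'\in(0,\pi)$, and let $\eta=\min(\alpha,\alpha',\pi-\alpha,\pi-\alpha')$.

Take a partition $t=t_0<\cdots<t_n=s$ so fine that the angles $\theta_j$ between $\beta(t_{j-1})$ and $\beta(t_j)$ are less than $\eta$ and have sum $\Theta>\pi$. Absorb any step of zero angle into an adjacent step. Put $\alpha_0=\alpha$ and

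$$\alpha_j=\alpha_{j-1}+(\alpha'-\alpha)\theta_j/\Theta.$$

Each pair $(\alpha_{j-1},\alpha_j)$ satisfies (B.4) with $\theta=\theta_j$, and $\alpha_n=\alpha'$. Applying (B.5) successively to small intervals about the $\alpha_j$ shows that $h_t(a)\le h_s(a')$ for almost every $(a,a')$ near $(\alpha,\alpha')$. As $\alpha$ and $\alpha'$ were arbitrary, the claim follows.

*Step 3.* For $c\in(0,1)$, the set $T_c=\{t:m_t<c<M_t\}$ is an interval contained in $U$. By Step 2, the arc length of $\beta$ over $T_c$ is at most $\pi$. Fubini's theorem gives

$$\int_U\omega(t)\|\dot\beta(t)\|\,dt=\int_0^1\int_{T_c}\|\dot\beta(t)\|\,dt\,dc\le\pi.$$

For equality, take $Y_0=\operatorname{arccot}\{X_2/(1-X_1)\}\in(0,\pi)$. Then

$$Y_0\le s\iff X_1\cos s+X_2\sin s\ge\cos s.$$

For each $s\in(0,\pi)$, this event has probability strictly between zero and one, so the oscillation is one. The index $(\cos s,\sin s,0,\ldots,0)^\top$ traces an arc of length $\pi$. The distribution function of $Y_0$ is continuous and strictly increasing, so transforming $Y_0$ to be uniform changes neither fact. □

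### Proof of Theorem 4

(a) The argument rests on the Fourier slice theorem (Natterer 1986). Let $\beta(y)$ be a measurable unit vector spanning $L(y)$. For a smooth even function $\psi$ on the unit sphere, put

$$h(x)=\int\psi\{\beta(y)\}f(y|x)\,\nu(dy)=E[\psi\{\beta(Y)\}\mid X=x],$$

which is bounded. Let $\phi$ be a Schwartz function with $\hat\phi\in C_c^\infty(\mathbb R^p\setminus\{0\})$. Define a second Schwartz function by

$$\hat\phi_\psi(\xi)=\psi(\xi/\|\xi\|)\,\hat\phi(\xi).$$

For a unit vector $\beta$, let $R_\beta\phi(u)$ be the integral of $\phi$ over the hyperplane $\beta^\top x=u$. Its Fourier transform at $r$ is $\hat\phi(r\beta)$. Since $\psi$ is even, it follows that $R_\beta\phi_\psi=\psi(\beta)R_\beta\phi$.

For any integrable $\chi$, we have $\iint f(y|x)|\chi(x)|\,dx\,\nu(dy)=\|\chi\|_1$, which justifies the uses of Fubini's theorem below. For almost every $y$, the function $f(y|\cdot)$ depends only on $\beta(y)^\top x$. Therefore

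$$\psi\{\beta(y)\}\int f(y|x)\phi(x)\,dx=\int f(y|x)\phi_\psi(x)\,dx.$$

Integrating with respect to $\nu$ gives

$$\int h\phi=\int\phi_\psi=\hat\phi_\psi(0)=0.$$

Thus the Fourier transform of $h$ is supported at the origin, so $h$ is a polynomial (Rudin 1991). Being bounded, it is constant. Smooth even functions determine finite measures on the space of lines, and (3.3) follows. If $L$ is one-to-one, then $Y$ is a measurable function of $L(Y)$ and is also independent of $X$.

(b) Let $\nu(\cdot|\ell)$ be the conditional law of $Y$ given $L(Y)=\ell$. For necessity, (3.3) implies that

$$\int f(y|x)\,\nu(dy|\ell)=1\qquad\text{for almost every }(\ell,x).$$

If $\nu(\cdot|\ell)$ were a point mass with positive probability, then $f(y|\cdot)$ would equal one for all $y$ in a set of positive $\nu$-measure. This contradicts $\mathcal D_y=L(y)$.

For sufficiency, enumerate the rationals. Let $q(\ell)$ be the first one for which $\rho(\ell)=\nu\{(-\infty,q(\ell)]\mid\ell\}$ lies in $(0,1)$. Put

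$$a(y)=\mathbf 1[y\le q\{L(y)\}]-\rho\{L(y)\}.$$

Then $0<|a|<1$ almost everywhere, and $E\{a(Y)\mid L(Y)\}=0$ under $\nu$. Define

$$f(y|x)=1+a(y)\big\{\exp(-\|P_{L(y)}x\|^2)-E\exp(-\|P_{L(y)}X\|^2)\big\}.$$

This function is positive, integrates to one against $\nu$, and satisfies $Ef(y|X)=1$. It is therefore a conditional density with marginal law $\nu$, and $\mathcal D_y=L(y)$ almost everywhere. □

### Proof of Theorem 5

For necessity we use the classical device of eliminating ridge functions one at a time by differencing; see Diaconis and Shahshahani (1984). Let $f_k(x)=P(Y=k\mid X=x)$ and $\Delta_wH=H(\cdot+w)-H$. Fix $k$, and let $w$ be orthogonal to the right-hand side of (3.4).

For each $l\ne k$, we have $w\in(\mathcal T_k\cap\mathcal T_l)^\perp=\mathcal T_k^\perp+\mathcal T_l^\perp$. Write $w=v_l+w_l$ with $v_l\perp\mathcal T_k$ and $w_l\perp\mathcal T_l$. Apply $\prod_{l\ne k}\Delta_{w_l}$ to the identity $\sum_lf_l=1$. This annihilates the constant and every $f_l$ with $l\ne k$. On $f_k$ and its translates, $\Delta_{w_l}$ acts as $\Delta_w$. Hence $\Delta_w^{m-1}f_k=0$ almost everywhere.

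For almost every $x$, the sequence $f_k(x+jw)$, $j\in\mathbb Z$, is then a bounded polynomial in $j$, and so is constant. The same argument applies to every multiple of $w$, which gives $w\perp\mathcal T_k$. This proves one inclusion in (3.4), and the other is immediate.

For sufficiency, put $u_{kl}(x)=\exp(-\|P_{\mathcal T_k\cap\mathcal T_l}x\|^2)$. Choose $\sigma_{kl}=-\sigma_{lk}$ so that the numbers $|\sigma_{kl}|$, $k<l$, are distinct powers of two. For small $\epsilon>0$, the functions

$$f_k(x)=\pi_k+\epsilon\sum_{l\ne k}\sigma_{kl}\{u_{kl}(x)-Eu_{kl}(X)\}$$

are class probabilities with means $\pi_k$, and $\mathcal S(f_k)\subseteq\mathcal T_k$.

Let $w\perp\mathcal S(f_k)$, so that $f_k(sw)=f_k(0)$ for all $s$. Letting $s\to\infty$ shows that the $\sigma_{kl}$ for which $w\not\perp\mathcal T_k\cap\mathcal T_l$ sum to zero. A nonempty signed sum of distinct powers of two cannot vanish. Hence $w\perp\mathcal T_k\cap\mathcal T_l$ for every $l\ne k$, and $w\perp\mathcal T_k$ by (3.4). □

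### Proof of Corollary 1

Every $k\in K$ has its first $p_1$ coordinates equal to zero and its next $p_2$ coordinates nonnegative. Conversely, every sufficiently short vector with these properties belongs to $K$.

A noncrossing slope in the given path has the form $\lambda(t)\beta(t)$. Its first coordinate $\lambda(t)$ must be constant. By Theorem 1, the path is therefore admissible exactly when, near each $t_0$, the curve $\lambda\beta$ satisfies (2.3) for some constant $\lambda\ne0$. By the description of $K$, this is equivalent to the three stated conditions, with the sign of $\lambda$ determining the direction of monotonicity. □
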